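\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,times}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\mc}{\mathcal}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dTV}{d_\mathrm{TV}}
\newcommand{\dHe}{d_\mathrm{H}}
\newcommand{\dKL}{d_\mathrm{KL}}
\newcommand{\muN}{\mu_{\Phi}}
\newcommand{\muA}{\mu_{\widetilde \Phi}}
\newcommand{\muB}{\widetilde \mu_{\Phi}}
\newcommand{\essinf}{\operatorname{ess\,inf}}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}

\title{A Short Proof of the Local Lipschitz Stability\\ of Bayesian Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

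\begin{abstract}
Sprungk proved that a Bayesian posterior with bounded likelihood is a locally Lipschitz function of the log-likelihood and of the prior, in the total variation, Hellinger and Wasserstein distances and in the Kullback--Leibler divergence.
We derive these eight estimates from one elementary lemma on unnormalized densities, without ever estimating the difference of the normalization constants.
No assumption is added and no constant is enlarged.
Seven of the estimates do not involve the perturbed evidence, so they hold for perturbations of any size.
The argument also closes a gap in the original proof for the Kullback--Leibler divergence.
\end{abstract}

\noindent
\textbf{Mathematics Subject Classification:} 60B10, 62F15, 62G35

\section{Introduction}
\label{sec:intro}

The Bayesian solution of an inverse problem is obtained by multiplying a prior measure by a likelihood and dividing by the total mass, the \emph{evidence} $Z$.
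In applications the likelihood is approximated numerically and the prior is estimated or chosen for convenience, so one needs to know how errors in either reach the posterior.
For the likelihood and the Hellinger distance this is part of the well-posedness theory in \cite{Stuart2010,DashtiStuart2017}.
Sprungk \cite{Sprungk2020} gave a general answer: the posterior is locally Lipschitz in both arguments w.r.t.\ four standard distances and divergences.

The proofs in \cite{Sprungk2020} split the difference of two posteriors into two terms.
One contains the perturbation itself, and the other the change of the evidence from $Z$ to $\widetilde Z$.
Most of the work goes into the second term.
Depending on the distance, one has to estimate an increment of $1/z$, $\sqrt z$ or $\log z$, relate it to the size of the perturbation, and then keep $\widetilde Z$ away from zero.
This last step is also the source of the restrictions on the size of prior perturbations.

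In this note we show that the second term is not needed.
We divide \emph{both} unnormalized posteriors by $Z$.
The perturbed one then has the wrong mass, but this does no harm: a centered test function does not see the mass, a wrong mass can only increase the Kullback--Leibler divergence, and it can at most halve the squared Hellinger distance.
What remains is a pointwise comparison of the unnormalized densities.
The three facts just mentioned are elementary and known in other contexts.
Our contribution is the observation that they yield the whole main result of \cite{Sprungk2020}, in a few lines per distance and mostly with better constants.

Section~\ref{sec:pre} states the results and proves the lemma on which they rest.
Sections~\ref{sec:hellinger} to~\ref{sec:wasserstein} apply it to the individual distances, and Section~\ref{sec:literature} discusses earlier work.
The Appendix shows that one auxiliary inequality in \cite{Sprungk2020} requires a correction, which does not affect the main result there.

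\section{Setting and Main Results}
\label{sec:pre}

Let $(E,d_E)$ be a complete separable metric space and $\mc P(E)$ the set of its Borel probability measures.
We write $\mu(f)\coloneqq\int f\,\dd\mu$, and $\|\cdot\|_1$, $\|\cdot\|_2$ for the norms of $L^1_\mu$, $L^2_\mu$.
For $j=1,2$ we set $|\mu|_{\mc P^j}\coloneqq\inf_{x_0\in E}\|d_E(\cdot,x_0)\|_j$.
A prior $\mu\in\mc P(E)$ and a measurable negative log-likelihood $\Phi\colon E\to\bbR$, essentially bounded from below, determine the posterior
\[
	\muN(\dd x)\coloneqq\frac1Z\,\e^{-\Phi(x)}\,\mu(\dd x),
	\qquad
	Z\coloneqq\mu(\e^{-\Phi})\in(0,\infty).
\]
We consider two kinds of perturbation.
\begin{enumerate}
\item[(L)] \emph{Perturbed log-likelihood.}
The functions $\Phi,\widetilde\Phi\colon E\to\bbR$ are measurable, and $\e^{-\Phi},\e^{-\widetilde\Phi}\le M<\infty$ holds $\mu$-a.e.
We put $\Delta\coloneqq\widetilde\Phi-\Phi$.
The perturbed posterior is $\muA$, with evidence $\widetilde Z\coloneqq\mu(\e^{-\widetilde\Phi})$.
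\item[(P)] \emph{Perturbed prior.}
The function $\Phi\colon E\to[0,\infty)$ is measurable and $\mu,\widetilde\mu\in\mc P(E)$.
The perturbed posterior is $\muB$, with evidence $\widetilde Z\coloneqq\widetilde\mu(\e^{-\Phi})$.
\end{enumerate}

\paragraph{Main Results.}
Tables~\ref{tab:Phi} and~\ref{tab:mu} list the bounds that we prove next to those of \cite{Sprungk2020}, with $Z_*\coloneqq\min(Z,\widetilde Z)$.
All references to \cite{Sprungk2020} are to the arXiv text.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\toprule
Distance & Bound proved here & Bound in \cite{Sprungk2020} & Proof\\
\midrule
Total variation & $(M/Z)\,\|\Delta\|_1$ & $(M/Z)\,\|\Delta\|_1$ & Theorem~\ref{theo:TV}\\
Hellinger & $\sqrt{M/(2Z)}\,\|\Delta\|_2$ & $(M/Z_*)\,\|\Delta\|_2$ & Theorem~\ref{theo:H}\\
Kullback--Leibler & $(M/Z)\,\|\Delta\|_1$ & $(2M/Z_*)\,\|\Delta\|_1$ & Theorem~\ref{theo:KL}\\
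$1$-Wasserstein & $2M|\mu|_{\mc P^2}\|\Delta\|_2/(Z\widetilde Z)$ & $2M|\mu|_{\mc P^2}\|\Delta\|_2/Z_*^2$ & Theorem~\ref{theo:W_Phi}\\
\bottomrule
\end{tabular}
\caption{\label{tab:Phi}Bounds on the distance from $\muN$ to $\muA$ in case (L). The last row assumes $|\mu|_{\mc P^2}<\infty$ and $\Phi\ge0$ $\mu$-a.e.}
\end{table}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{llll}
\toprule
Distance & Bound proved here & Bound in \cite{Sprungk2020} & Proof\\
\midrule
Total variation & $\dTV(\mu,\widetilde\mu)/Z$ & $2\,\dTV(\mu,\widetilde\mu)/Z$ & Theorem~\ref{theo:TV}\\
Hellinger & $\sqrt{2/Z}\,\dHe(\mu,\widetilde\mu)$ & $2\,\dHe(\mu,\widetilde\mu)/Z_*$ & Theorem~\ref{theo:H}\\
Kullback--Leibler & $\dKL(\mu\|\widetilde\mu)/Z$ & $\bigl(\dKL(\mu\|\widetilde\mu)+\dKL(\widetilde\mu\|\mu)\bigr)/Z_*$ & Theorem~\ref{theo:KL}\\
$1$-Wasserstein & $\frac{1+DL}{\max(Z,\widetilde Z)}\,\W_1(\mu,\widetilde\mu)$ & $\frac{1+DL}{\widetilde Z}\bigl(1+\frac{L|\mu|_{\mc P^1}}{Z}\bigr)\W_1(\mu,\widetilde\mu)$ & Theorem~\ref{theo:W_prior}\\
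\bottomrule
\end{tabular}
\caption{\label{tab:mu}Bounds on the distance from $\muN$ to $\muB$ in case (P). The last row assumes $d_E\le D<\infty$ and $L\coloneqq\Lip(\e^{-\Phi})<\infty$.}
\end{table}

In \cite{Sprungk2020} one always has $\Phi\ge0$ a.e., and the role of $M$ is played by $\exp(-\min(0,\essinf_\mu\widetilde\Phi))$; the bounds there are void if this number is infinite.
Thus $Z_*\le Z\le1\le M$, and in every row our bound is at most the earlier one.

The local Lipschitz constants on balls of radius $r$ given in \cite[Section~2]{Sprungk2020} follow at once.
In case (L), with integrable $\Phi,\widetilde\Phi\ge0$, we take $M=1$.
If $\|\Delta\|_1\le r$, and in particular if $\|\Delta\|_2\le r$, Jensen's inequality gives $1/Z_*\le K\coloneqq\exp(\|\Phi\|_1+r)$.
Hence Table~\ref{tab:Phi} yields the constants $1/Z$, $K$, $2K$ and $2|\mu|_{\mc P^2}K^2$ stated there.
In case (P) the constants stated there are
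\[
	\frac2Z,\qquad \frac2{Z-2r},\qquad \frac2{Z-\sqrt{2r}},\qquad \frac{(1+DL)^2}{Z-Lr},
\]
for those $r$ that keep the denominator positive, where the third multiplies the average of $\dKL(\mu\|\widetilde\mu)$ and $\dKL(\widetilde\mu\|\mu)$.
Our bounds in Table~\ref{tab:mu} are no larger than these and need no restriction on $r$.

\paragraph{Removing the normalization.}
For $u,v\ge0$ let
\[
	k(u,v)\coloneqq u\log(u/v)-u+v,
\]
with $k(0,v)\coloneqq v$, and $k(u,0)\coloneqq\infty$ for $u>0$.
Then $k\ge0$ because $\log t\le t-1$, and $k(\lambda u,\lambda v)=\lambda k(u,v)$ for $\lambda>0$.

\begin{lem}\label{lem:main}
Let $P,Q\in\mc P(E)$ have densities $p=a/Z$ and $q=b/\widetilde Z$ w.r.t.\ a measure $\nu$, where $Z,\widetilde Z\in(0,\infty)$.
Then, for every $f\in L^1_P\cap L^1_Q$,
\begin{align}
	Z\,\bigl(P(f)-Q(f)\bigr) &= \int\bigl(f-Q(f)\bigr)(a-b)\,\dd\nu, \label{equ:center}\\
	Z\int(\sqrt p-\sqrt q)^2\,\dd\nu &\le 2\int(\sqrt a-\sqrt b)^2\,\dd\nu, \label{equ:H}\\
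	Z\int p\log(p/q)\,\dd\nu &\le \int k(a,b)\,\dd\nu. \label{equ:KL}
\end{align}
\end{lem}
\begin{proof}
Dividing by $Z$ turns the pair $(a,b)$ on each right-hand side into $(p,tq)$, where $t\coloneqq\widetilde Z/Z$.
Now \eqref{equ:center} holds because $f-Q(f)$ has integral zero against $q$.
With $\alpha\coloneqq\int\sqrt{pq}\,\dd\nu\in[0,1]$, the other two claims follow from
\begin{align*}
	\int(\sqrt p-\sqrt{tq})^2\,\dd\nu
	&=1-\alpha^2+(\sqrt t-\alpha)^2\ \ge\ 1-\alpha=\frac12\int(\sqrt p-\sqrt q)^2\,\dd\nu,\\
	\int k(p,tq)\,\dd\nu
	&=\int p\log(p/q)\,\dd\nu+(t-1-\log t)\ \ge\ \int p\log(p/q)\,\dd\nu.
\end{align*}
The last integral is well defined in $[0,\infty]$, since $p\log(p/q)\ge p-q$.
\end{proof}

From now on $P\coloneqq\muN$, and $Q$ is the perturbed posterior.
We apply the lemma with
\begin{align*}
	&\text{(L):} & \nu&=\mu, & a&=\e^{-\Phi}, & b&=\e^{-\widetilde\Phi},\\
	&\text{(P):} & \nu&=\mu+\widetilde\mu, & a&=\e^{-\Phi}\rho, & b&=\e^{-\Phi}\widetilde\rho,
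\end{align*}
where $\rho$ and $\widetilde\rho$ are the $\nu$-densities of $\mu$ and $\widetilde\mu$.
In case (L) the mean value theorem gives
\begin{equation}\label{equ:mvt}
	|a-b|\le M|\Delta|,
	\qquad
	|\sqrt a-\sqrt b|\le\tfrac12\sqrt M\,|\Delta|
	\qquad\mu\text{-a.e.}
\end{equation}

\section{Stability in Hellinger and Total Variation Distance}
\label{sec:hellinger}

We start with the Hellinger distance, given by $\dHe^2(P,Q)\coloneqq\int(\sqrt p-\sqrt q)^2\,\dd\nu$.

\begin{theo}\label{theo:H}
In the cases (L) and (P), respectively,
\[
	\dHe(\muN,\muA)\le\sqrt{\frac M{2Z}}\;\|\Delta\|_2,
	\qquad
	\dHe(\muN,\muB)\le\sqrt{\frac2Z}\;\dHe(\mu,\widetilde\mu).
\]
\end{theo}
\begin{proof}
In case (L) the integrand $(\sqrt a-\sqrt b)^2$ in \eqref{equ:H} is at most $M\Delta^2/4$ by \eqref{equ:mvt}.
In case (P) it equals $\e^{-\Phi}(\sqrt\rho-\sqrt{\widetilde\rho})^2\le(\sqrt\rho-\sqrt{\widetilde\rho})^2$.
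\end{proof}

The total variation distance is $\dTV(P,Q)\coloneqq\sup_A|P(A)-Q(A)|=\frac12\int|p-q|\,\dd\nu$.
If a measurable function $g$ takes its values in an interval of length one, then subtracting the midpoint shows that $|\mu(g)-\widetilde\mu(g)|\le\dTV(\mu,\widetilde\mu)$.

\begin{theo}\label{theo:TV}
In the cases (L) and (P), respectively,
\[
	\dTV(\muN,\muA)\le\frac MZ\,\|\Delta\|_1,
	\qquad
	\dTV(\muN,\muB)\le\frac1Z\,\dTV(\mu,\widetilde\mu).
\]
\end{theo}
\begin{proof}
Take $f=\mathbf 1_A$ in \eqref{equ:center}.
In case (L) the right-hand side has modulus at most $M\|\Delta\|_1$ by \eqref{equ:mvt}.
In case (P) it equals $\mu(g)-\widetilde\mu(g)$, where $g\coloneqq(\mathbf 1_A-Q(A))\,\e^{-\Phi}$ takes its values in $[-Q(A),1-Q(A)]$.
\end{proof}

\section{Stability in Kullback--Leibler Divergence}
\label{sec:kld}

Next we consider $\dKL(P\|Q)\coloneqq\int p\log(p/q)\,\dd\nu=\int k(p,q)\,\dd\nu\in[0,\infty]$.
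Unlike \cite[Theorem~12]{Sprungk2020}, the following result does not require the two priors to be equivalent.

\begin{theo}\label{theo:KL}
In the cases (L) and (P), respectively,
\[
	\dKL(\muN\|\muA)\le\frac MZ\,\|\Delta\|_1,
	\qquad
	\dKL(\muN\|\muB)\le\frac1Z\,\dKL(\mu\|\widetilde\mu).
\]
\end{theo}
\begin{proof}
We use \eqref{equ:KL}.
In case (L) we have $k(a,b)=a\Delta-(a-b)$.
The numbers $a\Delta$ and $a-b$ have the same sign and modulus at most $M|\Delta|$, so $k(a,b)\le M|\Delta|$.
In case (P) we have $k(a,b)=\e^{-\Phi}k(\rho,\widetilde\rho)\le k(\rho,\widetilde\rho)$, because $k\ge0$.
\end{proof}

Both (L) and (P) are symmetric in the original and the perturbed objects.
Therefore we also have $\dKL(\muA\|\muN)\le M\|\Delta\|_1/\widetilde Z$ and $\dKL(\muB\|\muN)\le\dKL(\widetilde\mu\|\mu)/\widetilde Z$.

\begin{rem}[The sign of the integrand]
The proof of \cite[Theorem~12]{Sprungk2020} bounds $\int\e^{-\Phi}\log\frac{\dd\mu}{\dd\widetilde\mu}\,\dd\mu$ by $\dKL(\mu\|\widetilde\mu)$.
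This step is not valid, since the logarithm changes sign: if $\Phi$ is the indicator function of $\{\frac{\dd\mu}{\dd\widetilde\mu}<1\}$, the factor $\e^{-\Phi}$ increases the integral.
The nonnegative integrand $k$ avoids the problem, and Theorem~\ref{theo:KL} shows that the statement itself is correct.
\end{rem}

\section{Stability in Wasserstein Distance}
\label{sec:wasserstein}

As in \cite{Sprungk2020}, we use the $1$-Wasserstein distance through the Kantorovich--Rubinstein duality \cite[Remark~6.5]{Villani2009}: if $P,Q\in\mc P(E)$ have finite first moments, then
\[
	\W_1(P,Q)=\sup_{\Lip(f)\le1}|P(f)-Q(f)|.
\]
Below, the priors have finite first moments.
So do the posteriors, since their densities w.r.t.\ the priors are bounded.

\begin{theo}\label{theo:W_Phi}
In case (L), let $|\mu|_{\mc P^2}<\infty$ and $\Delta\in L^2_\mu$.
For every $x_0\in E$, with $d_0\coloneqq d_E(\cdot,x_0)$,
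\begin{equation}\label{equ:W_base}
	\W_1(\muN,\muA)\le\frac M{\widetilde Z}\Bigl(\muN(d_0)\,\|\Delta\|_1+\|d_0\|_2\,\|\Delta\|_2\Bigr).
\end{equation}
If $\Phi\ge0$ $\mu$-a.e., then in particular
\begin{equation}\label{equ:W_Phi}
	\W_1(\muN,\muA)\le\frac{2M|\mu|_{\mc P^2}}{Z\widetilde Z}\,\|\Delta\|_2.
\end{equation}
\end{theo}
\begin{proof}
If $\Lip(f)\le1$, then $|f(x)-P(f)|\le P(d_E(x,\cdot))\le d_0(x)+P(d_0)$.
By \eqref{equ:center} with $P$ and $Q$ exchanged, and by \eqref{equ:mvt},
\[
	\widetilde Z\,|Q(f)-P(f)|\le M\int|f-P(f)|\,|\Delta|\,\dd\mu\le M\int\bigl(P(d_0)+d_0\bigr)|\Delta|\,\dd\mu.
\]
The Cauchy--Schwarz inequality gives \eqref{equ:W_base}.
If $\Phi\ge0$, then $Z\le1$ and $P(d_0)\le\|d_0\|_2/Z$, so each summand in the bracket is at most $\|d_0\|_2\|\Delta\|_2/Z$.
Taking the infimum over $x_0$ gives \eqref{equ:W_Phi}.
\end{proof}

In \cite[Theorem~14]{Sprungk2020}, inequality \eqref{equ:W_base} is stated with the infimum over $x_0$ taken separately in each summand.
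That form is false, as we show in the Appendix.
The proof given there establishes \eqref{equ:W_base}, and the main result there needs only \eqref{equ:W_Phi}.

\begin{theo}\label{theo:W_prior}
In case (P), let $d_E\le D<\infty$ and $L\coloneqq\Lip(\e^{-\Phi})<\infty$. Then
\[
	\W_1(\muN,\muB)\le\frac{1+DL}{\max(Z,\widetilde Z)}\,\W_1(\mu,\widetilde\mu).
\]
\end{theo}
\begin{proof}
By symmetry we may assume $Z\ge\widetilde Z$.
If $\Lip(f)\le1$, then $|f-Q(f)|\le D$.
Since $\e^{-\Phi}\le1$, the product $g\coloneqq(f-Q(f))\,\e^{-\Phi}$ satisfies $\Lip(g)\le1+DL$.
Hence \eqref{equ:center} gives
\[
	Z\,|P(f)-Q(f)|=|\mu(g)-\widetilde\mu(g)|\le(1+DL)\,\W_1(\mu,\widetilde\mu).\qedhere
\]
\end{proof}

This completes the proof of the main results.

\begin{rem}[The evidences]
The theorems on priors in \cite{Sprungk2020} also record bounds on $|Z-\widetilde Z|$.
We did not need them, but they are immediate from $Z-\widetilde Z=\mu(\e^{-\Phi})-\widetilde\mu(\e^{-\Phi})$.
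The modulus of this difference is at most $L\,\W_1(\mu,\widetilde\mu)$ in the setting of Theorem~\ref{theo:W_prior}, and always at most $\dTV(\mu,\widetilde\mu)$.
The bounds $2\dHe(\mu,\widetilde\mu)$ and $\sqrt{2\dKL(\mu\|\widetilde\mu)}$ then follow from $\dTV\le\dHe\le\sqrt{\dKL}$, see \cite{GibbsSu2002}.
\end{rem}

\begin{rem}[Increasing sensitivity]\label{rem:sharp}
In case (P), suppose that $\mu$ and $\widetilde\mu$ agree on $\{\Phi>0\}$.
Then $\widetilde Z=Z$.
Moreover, $p=q$ on $\{\Phi>0\}$, and $(p,q)=(\rho,\widetilde\rho)/Z$ on $\{\Phi=0\}$.
Passing from the priors to the posteriors therefore multiplies each of $\dTV$, $\dHe^2$, $\dKL$ and $\W_1$ by exactly $1/Z$.
Such pairs $\mu\ne\widetilde\mu$ exist on a three-point space for every $Z\in(0,1)$.
Thus the growth of the constants as $Z\to0$, emphasized in \cite{Sprungk2020}, cannot be avoided.
As functions of $Z$, our constants in Table~\ref{tab:mu} are optimal for $\dTV$ and $\dKL$, and optimal up to a factor of at most $\sqrt2$ for $\dHe$.
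\end{rem}

\paragraph{Wasserstein Well-posedness.}
The Lipschitz dependence on the data in \cite[Corollary~19]{Sprungk2020} follows from \eqref{equ:W_Phi} in the same way as there.
Let $|\mu|_{\mc P^2}<\infty$, and for $y\in\bbR^n$ with $|y|\le r$ let $\Phi_y\colon E\to[0,\infty)$ be measurable.
Assume that $|\Phi_y-\Phi_{\widetilde y}|\le m\,|y-\widetilde y|$ for some $m\in L^2_\mu$.
Then all evidences are at least $z\coloneqq\mu(\e^{-\Phi_0-rm})>0$, and so
\[
	\W_1(\mu_{\Phi_y},\mu_{\Phi_{\widetilde y}})\le2z^{-2}\,|\mu|_{\mc P^2}\,\|m\|_2\,|y-\widetilde y|.
\]

\section{Discussion of Related Literature}
\label{sec:literature}

\paragraph{Stability estimates.}
The result reproved here is due to Sprungk \cite{Sprungk2020}, who follows Stuart \cite{Stuart2010} in splitting off the change of the evidence.
From \cite{Sprungk2020} we have kept the estimates \eqref{equ:mvt}, the use of duality, and the product rule for Lipschitz constants.
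Garbuno-I\~nigo, Helin, Hoffmann and Hosseini \cite{GarbunoEtAl2023} extend the Wasserstein estimates to integral probability metrics and locally Lipschitz log-likelihoods, again by the two-term splitting.
Cvetkovi\'c and Lie \cite{CvetkovicLie2025} revisit all eight estimates and add lower bounds.
Their bounds deliberately keep the contribution of the change in evidence, which is the term that Lemma~\ref{lem:main} removes.

The closest statements for priors are those of Wang and Gorodetsky \cite{WangGorodetsky2025}.
They show that the restriction on the radius can be dropped for the Hellinger and Wasserstein distances, and they obtain the constant $1/Z$ in total variation.
We claim no priority for these improvements.
Their stability theorem does not cover the Kullback--Leibler divergence or perturbed log-likelihoods.

\paragraph{Origins of the lemma.}
Identity \eqref{equ:center} is a standard tool for Boltzmann--Gibbs transformations in the theory of particle filters, see Del Moral \cite{DelMoral2004}.
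Its infinitesimal version is the derivative of the prior-to-posterior map computed by Diaconis and Freedman \cite{DiaconisFreedman1986}.
Inequality \eqref{equ:H} comes from the distance between a point and a line in $L^2_\nu$, and Hellinger bounds of this kind are used in density approximation, for instance by Cui and Dolgov \cite{CuiDolgov2022}.
The identity behind \eqref{equ:KL} is the known decomposition of the Kullback--Leibler divergence of unnormalized densities, see \cite[Remark~4]{Nielsen2023} and \cite[Appendix~D]{SenetaireEtAl2025}.
The latter reference also reads it as a minimization over the mass of the second measure.
The bound for priors in Theorem~\ref{theo:KL} can alternatively be viewed as a consequence of the chain rule for relative entropy, since the posterior is the prior conditioned on acceptance with probability $\e^{-\Phi}$.

\appendix
\section{On the Base Point in the Wasserstein Estimate}

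Nothing in this appendix is used in the proofs above.
For $\Phi,\widetilde\Phi\in L^2_\mu$ with $\essinf_\mu\Phi=0$, it is asserted in \cite[Theorem~14]{Sprungk2020} that
\begin{equation}\label{equ:false}
	\W_1(\muN,\muA)\le\frac M{\widetilde Z}\Bigl(|\muN|_{\mc P^1}\|\Delta\|_1+|\mu|_{\mc P^2}\|\Delta\|_2\Bigr).
\end{equation}

\paragraph{A counterexample.}
Let $E=\{0,1\}$ with $d_E(0,1)=1$, let $0<\epsilon<1$, and set
\[
	\mu=(1-\epsilon)\delta_0+\epsilon\delta_1,
	\qquad
	\Phi(0)=2\log(1/\epsilon),\quad\Phi(1)=0,
	\qquad
	\widetilde\Phi=0.
\]
Then $M=\widetilde Z=1$, $\muA=\mu$ and $Z\ge\epsilon$, so that $\muN(\{0\})\le\epsilon$.
The left-hand side of \eqref{equ:false} is therefore at least $1-2\epsilon$.
The base point $1$ gives $|\muN|_{\mc P^1}\le\epsilon$, and the base point $0$ gives $|\mu|_{\mc P^2}\le\sqrt\epsilon$.
Hence the right-hand side is at most $2(\epsilon+\sqrt\epsilon)\log(1/\epsilon)$, which tends to zero with $\epsilon$.

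\paragraph{A version without base point.}
Inequality \eqref{equ:false} becomes true if $|\muN|_{\mc P^1}$ is replaced by $|\mu|_{\mc P^1}/Z$, which is the variant displayed after Theorem~14 in \cite{Sprungk2020}.
Indeed, let $\Lip(f)\le1$.
Since $|1-\e^{-\Phi}/Z|\le1/Z$ a.e., we have for every $x_0\in E$
\[
	|\mu(f)-P(f)|=\Bigl|\int\bigl(f-f(x_0)\bigr)\Bigl(1-\frac{\e^{-\Phi}}Z\Bigr)\dd\mu\Bigr|\le\frac{\|d_0\|_1}Z,
\]
as well as $\|f-\mu(f)\|_2\le\|f-f(x_0)\|_2\le\|d_0\|_2$.
The left-hand sides do not depend on $x_0$, so here the two infima may be taken separately.
It remains to use $|f-P(f)|\le|\mu(f)-P(f)|+|f-\mu(f)|$ in the proof of Theorem~\ref{theo:W_Phi}.

\end{document}
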